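\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\err}{\widehat{\Theta}_n(\x)-\Theta(\x)}

\title{A short proof of the optimum convergence rate for kernel regression
in infinite dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chowdhury and Chaudhuri determined the optimum pointwise convergence rate of
kernel regression estimates for a covariate in a metric space and a parameter
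in a Banach space of type 2. We give a short, self-contained proof of their
upper and lower bounds under their assumptions. Two moment estimates, valid
for every admissible bandwidth, replace the central limit theorem, the
separate treatment of three bandwidth regimes and the subsequence argument.
An explicit bandwidth replaces the minimization of the risk bound. We also
show that the upper bound, read literally, is false for one range of
non-integer exponents in the small ball probability, and we correct it there.

\medskip
\noindent\textit{Keywords:} Bias variance decomposition, Functional data,
Optimal bandwidth, Paley--Zygmund inequality, Small ball probability
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(\X_1,\Y_1),\ldots,(\X_n,\Y_n)$ be independent copies of a pair
$(\X,\Y)$, and let $\Theta(\x)$ be a feature of the conditional law of $\Y$ at
a fixed value $\x$ of the covariate. A kernel estimate
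$\widehat{\Theta}_n(\x)$ uses the observations whose covariates are within
distance $h$ of $\x$. Its accuracy is therefore governed by the smoothness
$\beta$ of $\Theta$ and by the small ball probability
$\phi(\x,h)=\Prob[d(\x,\X)\le h]$. For mean regression on $\mathbb{R}^q$, the
best rate is $n^{-\beta/(2\beta+q)}$ \citep{stone}. For functional covariates,
$\phi(\x,h)$ typically behaves like $e^{-m(h)}$, where $m(h)$ grows faster
than $\log(1/h)$, and the rates are much slower.

Minimax rates for functional covariates and real responses were studied by
\citet{mas}, \citet{cr14} and \citet{meister}. \citet{cc} treated a general
class of kernel estimates of Banach space valued parameters. Their main result
is that the optimum rate in this class is $(m^{-1}(\log n))^\beta$. Some
bandwidth attains this rate (their Theorem 5), and no bandwidth improves on it
when the bias and the noise are nondegenerate (their Theorem 7).

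This lower bound concerns one fixed regression function, so it does not follow
from a minimax bound. It holds in probability, so it does not follow from a
lower bound on the mean square error, such as the one for Euclidean local
averages in \citet[Proposition 5]{bps}. It also covers all admissible
bandwidths, whereas the related bound in \citet[Proposition 3.12]{gnd} is for
specified bandwidths at which the bias dominates. The only earlier proof that
we know is that of \citet{cc}. It linearizes the bias, applies a central limit
theorem for triangular arrays, proves a separate lemma for each of three
regimes of the bandwidth, and joins these by extracting subsequences. Their
upper bound uses Bernstein's inequality and an analysis of the stationary
points of a risk bound.

Our simplification is to work with the \emph{first absolute moment} of the
leading term $T_n$ of the error. Let $\delta_n$ be the larger of the orders of
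the bias and of the noise. The quantity $\E\|T_n\|$ dominates each of the two
separately, so it is at least of order $\delta_n$, and we never need to know
which is larger. Since $\E\|T_n\|^2=O(\delta_n^2)$, the Cauchy--Schwarz
inequality turns this into a lower bound in probability. The same second moment
estimate gives the upper bound.

The tools are classical. Bounding an expected absolute error below by bias and
variation is familiar from density estimation \citep{dp,dg}. The passage from
two moments to a probability is the argument of \citet{pz}.
Lemma~\ref{lem:abs} is a form of the $L_1$ inequality of \citet{mz}, and we
prove it with the bounded complex product of \citet{sz}. Conditioning on the
covariates, applying Chebyshev's inequality to the denominator, and
oversmoothing by a constant factor are standard in upper bounds; see, e.g.,
\citet[Theorem 3.1]{meister}. No result of \citet{cc} is used.

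Section~\ref{sec:kernel} fixes the setup. Section~\ref{sec:bv} states the
assumptions and the exact order of the error for an arbitrary bandwidth.
Section~\ref{sec:rate} gives the optimum rate, together with a correction that
is needed for certain non-integer exponents. Some remarks follow in
Section~\ref{sec:remarks}, and all the proofs are in Section~\ref{sec:proofs}.

\section{Kernel estimates}\label{sec:kernel}

The covariate takes values in a complete separable metric space
$(\mathcal{C},d)$, and the response in a measurable space $\mathcal{R}$. The
parameter lies in a real separable Banach space $\mathcal{B}$ of type 2. That
is, for some constant $\tau$,
\begin{equation}\label{eq:type}
\E\Big\|\sum_j \mathbf{Z}_j\Big\|^2\le\tau\sum_j\E\|\mathbf{Z}_j\|^2
\end{equation}
for every finite family of independent, centered, square integrable random
elements of $\mathcal{B}$. Fix $\x\in\mathcal{C}$. For a kernel $K$ and
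bandwidths $h_n$, write
\[
K_j=K\big(h_n^{-1}d(\x,\X_j)\big),\qquad
W_j=\frac{K_j}{K_1+\cdots+K_n},\qquad
k_n=n\phi(\x,h_n),
\]
with $0/0=0$. We keep the labels that \citet{cc} give to the assumptions.
\begin{enumerate}[label=A(\roman*),leftmargin=*]
\item $K$ vanishes outside $[0,1]$, and $0<l\le K\le L<\infty$ on $[0,1]$.
\item $h_n\to0$ and $k_n\to\infty$.
\end{enumerate}

\section{Bias-variance decomposition}\label{sec:bv}

Let $\mathcal{G}$ be a separable Banach space, let
$F:\mathcal{C}\to\mathcal{G}$ and $G:\mathcal{R}\to\mathcal{G}$ be measurable,
and let $\mathbb{L}_{\x}:\mathcal{G}\to\mathcal{B}$ be bounded and linear. Put
\[
f(\z)=\mathbb{L}_{\x}\big(F(\z)-F(\x)\big),\qquad
\varepsilon=\mathbb{L}_{\x}\big(G(\Y)-\E[G(\Y)\mid\X]\big),
\]
and let $\varepsilon_j$ be the copy of $\varepsilon$ formed from
$(\X_j,\Y_j)$. The estimates under study are those of the form
\begin{equation}\label{eq:dec}
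\err=B_n+V_n+R_n,\qquad
B_n=\sum_j W_jf(\X_j),\quad V_n=\sum_j W_j\varepsilon_j ,
\end{equation}
where the sums run over the indices with $K_j>0$. We set
\[
T_n=B_n+V_n,\qquad \delta_n=\max\{h_n^\beta,\;k_n^{-1/2}\},
\]
where $\beta>0$, and we assume the following.
\begin{enumerate}[label=B(\roman*),leftmargin=*]
\item For some $b_F>0$, $\|F(\z)-F(\x)\|\le b_F\,d(\x,\z)^\beta$ for all $\z$
near $\x$.
\item For some $\nu>2$, the moments
$\E[\|G(\Y)-\E[G(\Y)\mid\X]\|^\nu\mid\X=\z]$ are bounded for $\z$ near $\x$.
\item $R_n=o_{\Prob}(\delta_n)$ whenever the bandwidths satisfy A(ii).
\end{enumerate}
This class contains the kernel estimates of conditional means and of smooth
functions of them, as well as local likelihood estimates
\citep[Section 3]{cc}. The convention $0/0=0$ is immaterial. All the $K_j$
vanish with probability at most $e^{-k_n}=o(\delta_n^2)$, so any other bounded
convention alters $R_n$ by a term whose second moment is $o(\delta_n^2)$.

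The lower bound requires two nondegeneracy conditions. Let
$\tilde B_n=\E[K_1f(\X_1)]/\E K_1$.
\begin{enumerate}[label=C(\roman*),leftmargin=*]
\item For bandwidths satisfying A(ii), there is $b_1>0$ such that
$\|\tilde B_n\|\ge b_1h_n^\beta$ for all large $n$.
\item For some continuous linear functional $\psi$ on $\mathcal{B}$, the
function $v(\z)=\E[\psi(\varepsilon)^2\mid\X=\z]$ is continuous at $\x$, and
$v(\x)>0$.
\end{enumerate}
In \citet{cc}, $\psi$ is a coordinate functional of a Schauder basis. We need
no basis, and we rescale $\psi$ so that $\|\psi\|=1$.

\subsection{Asymptotic order of the error}

The first theorem contains the whole probabilistic part of the argument. It
makes no assumption on the form of $\phi$.

\begin{theorem}\label{thm:order}
Assume A(i), A(ii), B(i) and B(ii).
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is $M<\infty$ such that $\E\|T_n\|^2\le M\delta_n^2$ for all large
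$n$.
\item If C(i) and C(ii) also hold, there is $\mu>0$ such that
$\E\|T_n\|\ge\mu\delta_n$ for all large $n$.
\item If C(i), C(ii) and B(iii) also hold, then
\[
\liminf_{n\to\infty}\Prob\Big[\|\err\|>\frac{\mu}{4}\,\delta_n\Big]
\ge\frac{\mu^2}{4M}.
\]
\end{enumerate}
\end{theorem}

\subsection{The small ball probability function}

From now on we assume, as in (3.7) of \citet{cc}, that for all small $h>0$,
\begin{equation}\label{eq:ball}
C_1h^{t_1}e^{-m(h)}\le\phi(\x,h)\le C_3h^{t_4}e^{-(C_4/C_2)m(h)},
\qquad m(h)=C_2h^{-t_2}\Big(\log\frac1h\Big)^{t_3}.
\end{equation}
Here $C_1,\ldots,C_4>0$ and $t_1,\ldots,t_4\ge0$, and
\begin{equation}\label{eq:inf}
\text{either } t_2>0,\quad\text{or } t_3>1 \text{ and } C_2=C_4 .
\end{equation}
The function $m$ is continuous and strictly decreasing on $(0,1)$, and tends
to infinity at $0$. For large $n$ we can thus define
\[
r_n=m^{-1}(\log n)\to0,\qquad s_n=\log(1/r_n)\to\infty .
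\]
We need to know how $m$ changes when its argument is dilated. Let
$\lambda\ge1$ and $\lambda h<1$, and write $s=\log(1/h)$. Then
\begin{gather}
m(\lambda h)\le\lambda^{-t_2}m(h),\label{eq:scale1}\\
C_2s^{t_3-1}\log\lambda\le m(h)-m(\lambda h)\le C_2t_3s^{t_3-1}\log\lambda
\qquad\text{if } t_2=0.\label{eq:scale2}
\end{gather}
The first line is immediate. The second is the inequality
$s^{t-1}u\le s^t-(s-u)^t\le ts^{t-1}u$, valid for $t\ge1$ and $0\le u\le s$.

\section{Convergence rate}\label{sec:rate}

The rate $r_n^\beta$ is attained by a constant multiple of the bandwidth $r_n$.

\begin{theorem}\label{thm:up}
Assume \eqref{eq:ball} with $t_2>0$ or $t_3\ge2$, and assume A(i) and
B(i)--B(iii). There is a constant $\lambda>1$ such that $h_n=\lambda r_n$
satisfies A(ii) and gives
\[
\|\err\|=O_{\Prob}(r_n^\beta).
\]
If moreover $\E\|R_n\|^2=o(\delta_n^2)$, then $\E\|\err\|^2=O(r_n^{2\beta})$.
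\end{theorem}

When \citet{cc} introduce \eqref{eq:ball}, they take $t_3$ to be an integer in
the second alternative of \eqref{eq:inf}. With that convention,
Theorem~\ref{thm:up} contains the whole of their Theorem 5. The statement of
their theorem does not repeat the convention, and so it also admits the range
$t_2=0$, $1<t_3<2$. We show in Subsection~\ref{sub:range} that the conclusion
is false there.

\subsection{Lower bound on the convergence rate}

The next result is Theorem 7 of \citet{cc}, for the entire range
\eqref{eq:inf}.

\begin{theorem}\label{thm:low}
Assume \eqref{eq:ball}, \eqref{eq:inf}, A(i), B(i)--B(iii), C(i) and C(ii).
For every bandwidth sequence satisfying A(ii), there is $c>0$ such that
\[
\liminf_{n\to\infty}\Prob\big[\|\err\|>c\,r_n^\beta\big]>0 .
\]
\end{theorem}

The constant $c$ and the bound on the probability depend on the bandwidths
only through $b_1$. By Markov's inequality, the mean square error is at least
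of order $r_n^{2\beta}$. Thus both rates in Theorem~\ref{thm:up} are optimum.

\subsection{The remaining exponents}\label{sub:range}

In the range not covered by Theorem~\ref{thm:up}, the optimum rate exceeds
$r_n^\beta$ by an unbounded factor.

\begin{theorem}\label{thm:range}
Assume \eqref{eq:ball} with $t_2=0$, $1<t_3<2$ and $C_2=C_4$. Put
\[
r_n^-=r_n\exp\Big(\frac{\beta}{C_2t_3}\,s_n^{2-t_3}\Big),\qquad
r_n^+=r_n\exp\Big(\frac{2\beta+t_1+1}{C_2}\,s_n^{2-t_3}\Big).
\]
Under A(i) and B(i)--B(iii), the conclusions of Theorem~\ref{thm:up} hold with
$\lambda=1$ and with $r_n^+$ in place of $r_n$. If C(i) and C(ii) also hold,
then the conclusion of Theorem~\ref{thm:low} holds with $r_n^-$ in place of
$r_n$. In that case, since $r_n^-/r_n\to\infty$, no bandwidth sequence
satisfying A(ii) gives an error that is $O_{\Prob}(r_n^\beta)$.
\end{theorem}

The following example shows that these hypotheses can all be met. It is
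therefore a counterexample to the literal form of Theorem 5 of \citet{cc}.

\begin{example}
Fix $1<t_3<2$. Let $\x=\mathbf{0}$, and let $\X$ be any random element of
$\ell_2$ with $\Prob[\|\X\|\le h]=\exp[-(\log(1/h))^{t_3}]$ for $0<h\le1$. Let
$\Y=\|\X\|+\varepsilon$, where $\varepsilon$ is a symmetric random sign
independent of $\X$. Take $\Theta(\z)=\E[\Y\mid\X=\z]=\|\z\|$, and let
$\widehat{\Theta}_n(\x)=\sum_jW_j\Y_j$ with $K$ the indicator of $[0,1]$. Then
$R_n=0$, and A(i), B(i)--B(iii) and C(ii) hold with $\beta=1$. So does C(i),
because
\[
\tilde B_n=\E\big[\|\X\|\,\big|\,\|\X\|\le h_n\big]
\ge\frac{h_n}{2}\Big(1-\frac{\phi(\x,h_n/2)}{\phi(\x,h_n)}\Big),
\]
and the last ratio tends to $0$ by \eqref{eq:scale2}.
\end{example}

\section{Concluding remarks}\label{sec:remarks}

Theorem~\ref{thm:order} reduces the search for the optimum rate to the
minimization of $\delta_n$, whatever the small ball probability. For instance,
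if $\phi(\x,h)$ is of order $h^q$, it gives the rate $n^{-\beta/(2\beta+q)}$.
Its proof uses only two properties of the noise near $\x$: the conditional
second moment of $\|\varepsilon\|$ is bounded above, and the conditional mean
of $|\psi(\varepsilon)|$ is bounded away from $0$.

The correction in Theorem~\ref{thm:range} is invisible on the logarithmic
scale, since $r_n^\pm=r_n^{1+o(1)}$. It does not affect covariates with
$t_2>0$, such as Brownian motion and fractional Brownian motion. We have not
revisited the further results of \citet{cc} on asymptotic normality, on the
comparison of bandwidths, or on adaptive bandwidth selection.

\section{Proofs and mathematical details}\label{sec:proofs}

\subsection{Proofs of theorems}

All the inequalities below are asserted for sufficiently large $n$.

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $\kappa=L/l$, let $N$ be the number of indices with $K_j>0$, and let
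$D=\sum_jK_j/(n\E K_1)$. By A(i), $lk_n\le n\E K_1\le Lk_n$ and
$K_1^2\le LK_1$. Hence
\begin{equation}\label{eq:D}
\E(D-1)^2\le\frac{\E K_1^2}{n(\E K_1)^2}\le\frac{\kappa}{k_n}.
\end{equation}
By Chebyshev's inequality, the event $A=\{|D-1|\le1/2\}$ has
$\Prob[A^c]\le4\kappa/k_n$. On $A$ we have $lk_n/2\le\sum_jK_j\le2Lk_n$, and
therefore
\begin{equation}\label{eq:A}
\sum_jW_j=1,\qquad \max_jW_j\le\frac{2\kappa}{k_n},\qquad
1\le N\le2\kappa k_n .
\end{equation}
Write $\E_*$ for expectation given $\X_1,\ldots,\X_n$. Under this conditioning
the weights and $B_n$ are fixed, and the $\varepsilon_j$ are independent and
centered.

\smallskip
(a) By B(i), $\|B_n\|\le bh_n^\beta$ with $b=\|\mathbb{L}_{\x}\|b_F$. By
B(ii), there is a constant $\sigma^2$ such that
$\E_*\|\varepsilon_j\|^2\le\sigma^2$ whenever $K_j>0$. Since
$\sum_jW_j^2\le\max_jW_j\le1$, \eqref{eq:type} and \eqref{eq:A} give
\[
\E\|V_n\|^2\le\tau\sigma^2\,\E\sum_jW_j^2
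\le\tau\sigma^2\Big(\frac{2\kappa}{k_n}+\Prob[A^c]\Big)
\le\frac{6\kappa\tau\sigma^2}{k_n}.
\]
So (a) holds with $M=2b^2+12\kappa\tau\sigma^2$.

\smallskip
(b) We have $\E V_n=0$ and $\E[DB_n]=\tilde B_n$. Thus C(i) and \eqref{eq:D}
give
\begin{equation}\label{eq:bias}
\E\|T_n\|\ge\|\E B_n\|\ge\|\tilde B_n\|-bh_n^\beta\,\E|D-1|
\ge\frac{b_1}{2}\,h_n^\beta .
\end{equation}
Next, H\"older's inequality gives
$(\E\eta^2)^{\nu-1}\le(\E|\eta|)^{\nu-2}\,\E|\eta|^\nu$ for any real random
variable $\eta$. By B(ii) and C(ii), there is consequently $a>0$ such that
$\E[|\psi(\varepsilon)|\mid\X=\z]\ge a$ for all $\z$ near $\x$. On $A$, apply
Lemma~\ref{lem:abs} conditionally to the $N$ variables
$W_j\psi(\varepsilon_j)$ with $K_j>0$. In view of \eqref{eq:A}, we obtain
\begin{equation}\label{eq:noise}
\E_*\|T_n\|\ge\E_*\Big|\psi(B_n)+\sum_jW_j\psi(\varepsilon_j)\Big|
\ge\frac{a}{4\sqrt N}\ge\frac{a}{4\sqrt{2\kappa k_n}} .
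\end{equation}
As $\Prob[A]\ge1/2$, \eqref{eq:bias} and \eqref{eq:noise} prove (b) with
$\mu=\min\{b_1/2,\;a/(8\sqrt{2\kappa})\}$.

\smallskip
(c) Let $p_n=\Prob[\|T_n\|>\mu\delta_n/2]$. By (a), (b) and the
Cauchy--Schwarz inequality,
\[
\mu\delta_n\le\E\|T_n\|\le\frac{\mu\delta_n}{2}+\delta_n\sqrt{Mp_n},
\]
so $p_n\ge\mu^2/(4M)$. By \eqref{eq:dec}, the probability in (c) is at least
$p_n-\Prob[\|R_n\|>\mu\delta_n/4]$, and the last term tends to $0$ by B(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Suppose that $r_n\le h_n\to0$. Since $\log n=m(r_n)$, the lower bound in
\eqref{eq:ball} gives
\begin{equation}\label{eq:gap}
\log(h_n^{2\beta}k_n)\ge\log C_1+m(r_n)-m(h_n)-(2\beta+t_1)s_n .
\end{equation}
If $t_2>0$, take $h_n=2r_n$. By \eqref{eq:scale1},
$m(r_n)-m(h_n)\ge(1-2^{-t_2})m(r_n)$, which grows exponentially in $s_n$. If
$t_2=0$ and $t_3\ge2$, take $h_n=\lambda r_n$ with
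$\log\lambda=(2\beta+t_1+1)/C_2$. By \eqref{eq:scale2},
$m(r_n)-m(h_n)\ge(2\beta+t_1+1)s_n$. In both cases
$h_n^{2\beta}k_n\to\infty$. Hence A(ii) holds, and
$\delta_n=h_n^\beta=O(r_n^\beta)$. Both conclusions now follow from
\eqref{eq:dec}, Theorem~\ref{thm:order}(a) and the respective assumptions on
$R_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By A(ii) and \eqref{eq:ball}, $C_3\le k_n\le C_3ne^{-(C_4/C_2)m(h_n)}$, so
that $m(h_n)\le(C_2/C_4)\log n$. By \eqref{eq:inf}, we can fix $\lambda\ge1$
with $\lambda^{t_2}\ge C_2/C_4$. Then \eqref{eq:scale1} gives
$m(\lambda h_n)\le\log n=m(r_n)$, that is, $h_n\ge r_n/\lambda$. Hence
$\delta_n\ge\lambda^{-\beta}r_n^\beta$, and Theorem~\ref{thm:order}(c) gives
the result with $c=\mu\lambda^{-\beta}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Since $s_n^{2-t_3}=o(s_n)$, we have $r_n^\pm=r_n^{1+o(1)}\to0$. For
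$h_n=r_n^+$, \eqref{eq:scale2} shows that the right side of \eqref{eq:gap} is
at least $\log C_1+s_n$. So A(ii) holds, $\delta_n=(r_n^+)^\beta$, and the
upper bounds follow as before.

Now let $h_n$ be any sequence satisfying A(ii). By
Theorem~\ref{thm:order}(c), it suffices to show that
$\delta_n\ge(r_n^-)^\beta$. This is clear when $h_n\ge r_n^-$. Otherwise,
\eqref{eq:ball} and \eqref{eq:scale2} give
\[
k_n\le n\phi(\x,r_n^-)\le C_3\exp[m(r_n)-m(r_n^-)]
\le C_3e^{\beta s_n}=C_3r_n^{-\beta},
\]
and hence $\delta_n\ge C_3^{-1/2}r_n^{\beta/2}\ge(r_n^-)^\beta$.
\end{proof}

\subsection{A result required to prove Theorem~\ref{thm:order}}

\begin{lemma}\label{lem:abs}
Let $\eta_1,\ldots,\eta_N$ be independent real random variables with mean
zero. For every $u\in\mathbb{R}$,
\[
\E\Big|u+\sum_{j=1}^N\eta_j\Big|\ge\frac{1}{4\sqrt N}\sum_{j=1}^N\E|\eta_j| .
\]
\end{lemma}

\begin{proof}
Let $\zeta_j=\mathbb{I}(\eta_j>0)-\Prob[\eta_j>0]$, so that $|\zeta_j|\le1$,
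$\E\zeta_j=0$ and $\E[\eta_j\zeta_j]=\E|\eta_j|/2$. With
$\mathrm{i}=\sqrt{-1}$, put $Q=\prod_j(1+\mathrm{i}\zeta_j/\sqrt N)$. Then
$|Q|\le(1+1/N)^{N/2}<2$, and independence gives
\[
\E\Big[\Big(u+\sum_j\eta_j\Big)Q\Big]
=u+\frac{\mathrm{i}}{2\sqrt N}\sum_j\E|\eta_j| .
\]
The left side has modulus at most $2\,\E|u+\sum_j\eta_j|$. Taking imaginary
parts completes the proof.
\end{proof}

\end{document}
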